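# Oblivious Subspace Injection Is Exactly Enough for Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious subspace injection (OSI) is an isotropic random sketch that is unlikely to shrink any vector of a fixed $s$-dimensional subspace by more than a given factor. Camaño, Epperly, Meyer, and Tropp proved that OSIs give constant-factor low-rank approximations in the Frobenius norm. Townsend and Wang showed that relative error can fail when $s$ equals the target rank $r$. We prove that oversampling alone restores it. Every OSI with constant injectivity and $s$ of order $r/\varepsilon$ gives a rank-$r$ randomized SVD within a factor $1+\varepsilon$ of optimal. Every OSI with constant injectivity also attains, up to a constant, the spectral-norm bound of a Gaussian sketch. No upper distortion bound, higher moment, or independence is assumed, and the estimates are asymptotically sharp up to a constant factor. Related bounds hold for the Nyström and generalized Nyström methods. We also prove a converse: a sketch with $O(s)$ columns that attains the spectral-norm bound has, outside an event of arbitrarily small probability, the same range as an OSI with constant injectivity.

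## 1. Introduction

Many algorithms for low-rank approximation begin by multiplying a large matrix by a thin random one [10]. Given $A\in\mathbb R^{n\times d}$ and a sketch $\Omega\in\mathbb R^{d\times k}$, the randomized SVD forms
$$
\widetilde A=PA,\qquad P=(A\Omega)(A\Omega)^+,
$$
and returns $\widetilde A_r$ if a prescribed rank $r$ is wanted. Throughout, $M_r$ is the SVD of $M$ truncated to $r$ terms, with $M_0=0$. We write $\sigma_j(M)$ for the $j$th singular value, taken to be zero beyond the rank, and $\|\cdot\|_2$ for the Euclidean or spectral norm.

Gaussian sketches set the standard for accuracy. If $k$ is a suitable multiple of $s$ and $r<s$, then with large constant probability [10, §10]
$$
\|A-\widetilde A\|_F^2\le\Big(1+\frac{Cr}{s-r}\Big)\|A-A_r\|_F^2,
\qquad
\|A-\widetilde A\|_2^2\le C\,\tau_s(A),
\tag{1.1}
$$
where
$$
\tau_s(A)=\min_{0\le t<s}\frac{\|A-A_t\|_F^2}{s-t}.
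\tag{1.2}
$$
The same quantity governs the Frequent Directions algorithm [9]. For cheaper, structured sketches, bounds like (1.1) are traditionally derived from a two-sided oblivious subspace embedding (OSE) property, together with a matrix-product or moment condition; see Sarlós [14] and Cohen–Nelson–Woodruff [6].

Camaño, Epperly, Meyer, and Tropp [3] proposed a one-sided hypothesis instead. We use the parameterization of [15].

**Definition 1.1.** Let $1\le s\le d$, $\alpha\in(0,1]$, and $\rho\in[0,1)$. A random matrix $\Omega\in\mathbb R^{d\times k}$ is an $(s,\alpha,\rho)$-OSI if it has two properties:

1. **Isotropy:** $\mathbb E[\Omega\Omega^\top]=I_d$.
2. **Injectivity:** each fixed subspace $W\subseteq\mathbb R^d$ of dimension at most $s$ satisfies
$$
\mathbb P\big\{\|\Omega^\top x\|_2^2\ge\alpha\|x\|_2^2\ \text{ for all }x\in W\big\}\ge1-\rho .
$$

Sparse, trigonometric, and tensor-structured sketches have this property [2, 3, 4, 5], sometimes with parameters at which a constant-distortion OSE is impossible [2]. An OSI with $s=r$ gives $\|A-\widetilde A\|_F^2\le (C/\alpha)\|A-A_r\|_F^2$ with constant probability [3]. Problem 5.2 of [1] asked whether OSIs also give relative error.

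Townsend and Wang [15, Theorem 4.1] answered with a counterexample in which $s=r=1$ and $\alpha=1$. They also proved a positive result for $s=r+1$ [15, Corollary 4.3]. It gives a factor $1+O(\varepsilon)$ when $\alpha=1-O(\varepsilon)$ and $\rho=O(\varepsilon/(\operatorname{rank}A-r))$. This leaves out the regime for which OSIs were designed, where $\alpha$ and $\rho$ are constants. In that regime an OSI can multiply the squared length of some vector in an $s$-dimensional subspace by a factor of order $s$ [15, Proposition 2.2], so the usual proofs of (1.1) break down.

We show that both bounds hold nevertheless. For every $(s,\alpha,\rho)$-OSI and every $\eta\in(0,1)$, with probability at least $1-\rho-\eta$,
$$
\|A-\widetilde A_r\|_F^2\le\Big(1+\frac{r}{\alpha\eta\,(s-r)}\Big)\|A-A_r\|_F^2
\quad\text{for all }r<s,
\tag{1.3}
$$
and
$$
\|A-\widetilde A\|_2^2\le\Big(1+\frac1{\alpha\eta}\Big)\tau_s(A).
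\tag{1.4}
$$
Thus relative error is obtained by making $r/s$ small, with $\alpha$ and $\rho$ fixed. Estimate (1.4) gains a factor of order $s-r$ over the spectral bound inherited from the Frobenius estimate of [3]. Conversely, when $k=O(s)$, a bound of the form (1.4) forces the range of $\Omega$ to be essentially that of an OSI.

Our starting point is the use in [15] of the leading right singular space augmented by one tail singular vector at a time. We augment it instead by many *random combinations* of tail vectors. The estimate that makes this work, Lemma 2.1, is a Gaussian form of Maurey's empirical method [13] and is close to known estimates for Gaussian projections [8, 10]. Auxiliary randomness has also been used to replace an operator norm by a Frobenius norm in the random rounding arguments of [2, 11], which prove injectivity for particular ensembles. Here injectivity is the hypothesis and the ensemble is arbitrary.

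Section 2 proves the basic inequality. Section 3 deduces (1.3) and (1.4), shows that they are sharp, and treats single-pass methods. Section 4 proves the converse. Section 5 determines, up to a $\sqrt{\log\log s}$ factor, the sparsity at which SparseStack sketches attain the Gaussian spectral-norm bound.

## 2. OSI Implies Control of the Tail

An OSI is injective on a fixed low-dimensional subspace $V$. For low-rank approximation we need to know that a vector in $V$ cannot be cancelled, after sketching, by a small vector from the tail. The tail may have arbitrarily large dimension, so Definition 1.1 does not apply to it directly.

However, a failure is witnessed by a single tail vector. The next lemma shows that the sketch of this one vector is well approximated from a random low-dimensional part of the tail.

**Lemma 2.1.** *Fix $B\in\mathbb R^{k\times N}$ and $z\in\mathbb R^N$, and let $G\in\mathbb R^{N\times m}$ have independent standard normal entries. Then*
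$$
\mathbb E\,\operatorname{dist}\big(Bz,\operatorname{range}(BG)\big)^2\le\frac{\|B\|_F^2\,\|z\|_2^2}{m}.
$$

*Proof.* We may assume that $\|z\|_2=1$ and $Bz\ne0$. Put
$$
a=\|Bz\|_2^2,\qquad b=\|B(I-zz^\top)\|_F^2,
$$
so that $a+b=\|B\|_F^2$. The vector $g=G^\top z$ is standard normal in $\mathbb R^m$ and is independent of $G'=(I-zz^\top)G$. With $X=\|g\|_2^2$, we have $Gg=Xz+G'g$. For $c=a/(aX+b)$ it follows that
$$
\mathbb E\big[\|Bz-cBGg\|_2^2\mid g\big]=a(1-cX)^2+bc^2X=\frac{ab}{aX+b}.
$$
If $b=0$, we are done. Otherwise, set $\theta=b/a$. Gaussian integration by parts for the vector field $g\mapsto g/(\|g\|_2^2+\theta)$ gives
$$
m\,\mathbb E\frac1{X+\theta}=\mathbb E\frac{X}{X+\theta}+2\,\mathbb E\frac{X}{(X+\theta)^2}\le1+\frac1{2\theta},
$$
where we used $(X+\theta)^2\ge4X\theta$. The expected squared distance is therefore at most
$$
b\,\mathbb E\frac1{X+\theta}\le\frac{b+a/2}{m}\le\frac{\|B\|_F^2}{m}.\qquad\square
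$$

**Theorem 2.2.** *Let $\Omega\in\mathbb R^{d\times k}$ be an $(s,\alpha,\rho)$-OSI, and let $1\le m\le s$. Fix a subspace $V\subseteq\mathbb R^d$ with $\dim V\le s-m$ and a matrix $T\in\mathbb R^{d\times N}$ whose range is orthogonal to $V$. For every $\eta\in(0,1)$, with probability at least $1-\rho-\eta$,*
$$
\sqrt\alpha\,\|v\|_2\le\|\Omega^\top(v+Tz)\|_2+\frac{\|T\|_F}{\sqrt{\eta m}}\,\|z\|_2
\qquad\text{for all }v\in V,\ z\in\mathbb R^N.
\tag{2.1}
$$

*Proof.* For $T=0$, this is injectivity on $V$. Assume $T\neq0$, and put $\Delta=\|T\|_F/\sqrt{\eta m}$ and $B=\Omega^\top T$.

Let $F$ be the event that (2.1) fails. The violating pairs form an open set. On $F$, let $(v,z)$ be the first violating pair in a fixed dense sequence in $V\times(\mathbb R^N\setminus\{0\})$. This pair is a measurable function of $\Omega$.

Draw a standard Gaussian matrix $G\in\mathbb R^{N\times m}$ independently of $\Omega$, and set
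$$
W=V+\operatorname{range}(TG).
$$
Let $E$ be the event that $\|\Omega^\top x\|_2^2\ge\alpha\|x\|_2^2$ for all $x\in W$. Since $\dim W\le s$, conditioning on $G$ gives $\mathbb P(E^c)\le\rho$.

Suppose that both $E$ and $F$ occur. For each $c\in\mathbb R^m$, the vector $v+TGc$ lies in $W$, and its norm is at least $\|v\|_2$ by orthogonality. Hence
$$
\sqrt\alpha\,\|v\|_2\le\|\Omega^\top(v+TGc)\|_2\le\|\Omega^\top(v+Tz)\|_2+\|Bz-BGc\|_2 .
$$
Minimizing over $c$ and recalling that $(v,z)$ violates (2.1), we find
$$
\operatorname{dist}\big(Bz,\operatorname{range}(BG)\big)>\Delta\|z\|_2 .
$$

Now condition on $\Omega$. This fixes $B$ and $z$ and leaves $G$ Gaussian. Lemma 2.1, Markov's inequality, and isotropy give
$$
\mathbb P(E\cap F)\le\frac{\mathbb E\|\Omega^\top T\|_F^2}{m\Delta^2}=\frac{\|T\|_F^2}{m\Delta^2}=\eta .
$$
Thus $\mathbb P(F)\le\rho+\eta$. $\square$

The matrix $G$ appears only in the proof. Injectivity is invoked once, so there is no union bound over tail directions.

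To apply Theorem 2.2 to $A\in\mathbb R^{n\times d}$, write $\tau=\tau_s(A)$ and let $t$ attain the minimum in (1.2). Then $\|A-A_t\|_F^2=(s-t)\tau$ and $\|A-A_{t+1}\|_F^2\ge(s-t-1)\tau$. Subtracting gives
$$
\|A-A_t\|_2^2=\sigma_{t+1}(A)^2\le\tau .
\tag{2.2}
$$
Take $V=\operatorname{range}(A_t^\top)$, $T=(A-A_t)^\top$, and $m=s-t$. With $v=A_t^\top y$ and $z=y$, Theorem 2.2 shows that, with probability at least $1-\rho-\eta$,
$$
\sqrt\alpha\,\|A_t^\top y\|_2\le\|\Omega^\top A^\top y\|_2+\sqrt{\tau/\eta}\;\|y\|_2
\qquad\text{for all }y\in\mathbb R^n .
\tag{2.3}
$$

One consequence is that, after regularization, the dimension in Definition 1.1 can be replaced by an effective dimension.

**Corollary 2.3.** *Let $\lambda>0$, $\eta\in(0,1)$, and $d_\lambda=\sum_j\sigma_j(A)^2/(\sigma_j(A)^2+\lambda)$. If $\Omega$ is an $(s,\alpha,\rho)$-OSI with $s>2d_\lambda/\eta$, then, with probability at least $1-\rho-\eta$,*
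$$
A\Omega\Omega^\top A^\top+\lambda I\succeq\frac\alpha4\,(AA^\top+\lambda I).
$$

*Proof.* Let $r$ be the number of indices with $\sigma_j(A)^2>\lambda$. Then
$$
r+\lambda^{-1}\|A-A_r\|_F^2=\sum_j\min\{1,\sigma_j(A)^2/\lambda\}\le2d_\lambda<\eta s .
$$
Hence $r<s$ and $\tau\le\eta\lambda$. For a unit vector $y$, put $Q=\|\Omega^\top A^\top y\|_2^2+\lambda$. On the event (2.3), we have $\alpha\|A_t^\top y\|_2^2\le2Q$. By (2.2),
$$
\|A^\top y\|_2^2+\lambda\le\|A_t^\top y\|_2^2+\tau+\lambda\le\frac{2Q}{\alpha}+2Q\le\frac{4Q}{\alpha}.\qquad\square
$$

## 3. Randomized SVD with OSI

The usual analysis [10, Theorem 9.1], which is also used in [15], partitions the SVD of $A$ after $r$ terms and bounds the excess squared error by
$$
\|\Sigma_2(V_2^\top\Omega)(V_1^\top\Omega)^+\|_F^2 .
$$
Oversampling need not make this term small. Let $\Omega=D^{1/2}$, where
$$
D=I_d\pm(1-\alpha)(e_1e_2^\top+e_2e_1^\top)
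$$
with a uniformly random sign. This is an $(s,\alpha,0)$-OSI for every $s\le d$. For $A=\operatorname{diag}(2,1,0,\dots,0)$ and $r=1$, the term above always equals $(1-\alpha)^2\|A-A_1\|_F^2$.

The same sketch, applied to the least-squares problem $\min_x\|e_1x-e_2\|_2$, returns $x=\pm(1-\alpha)$. So for sketch-and-solve regression with fixed $\alpha<1$, the approximation factor stays away from $1$ however large $s$ is. The randomized SVD behaves differently because it projects $A$ exactly onto $\operatorname{range}(A\Omega)$. Our proof works directly with that projection.

### 3.1. Oversampling gives relative error

**Theorem 3.1.** *Let $\Omega\in\mathbb R^{d\times k}$ be an $(s,\alpha,\rho)$-OSI, let $A\in\mathbb R^{n\times d}$, and let $\eta\in(0,1)$. With probability at least $1-\rho-\eta$, the following hold simultaneously:*
$$
\|A-\widetilde A\|_2^2\le\Big(1+\frac1{\alpha\eta}\Big)\tau_s(A),
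\tag{3.1}
$$
$$
\sigma_j(\widetilde A)^2\ge\sigma_j(A)^2-\frac{\tau_s(A)}{\alpha\eta}\qquad\text{for all }j\ge1,
\tag{3.2}
$$
$$
\|A-\widetilde A_r\|_F^2\le\|A-A_r\|_F^2+\frac{r\,\tau_s(A)}{\alpha\eta}\qquad\text{for all }r\ge0 .
\tag{3.3}
$$
*In particular, on this event, if $r\ge1$ and $s\ge r+r/(\alpha\eta\varepsilon)$, then*
$$
\|A-\widetilde A_r\|_F^2\le(1+\varepsilon)\|A-A_r\|_F^2 .
$$

*Proof.* Keep $t$ and $\tau$ from Section 2, and work on the event (2.3). If $Py=0$, then $\Omega^\top A^\top y=0$, so
$$
\|A_t^\top y\|_2^2\le\frac{\tau}{\alpha\eta}\|y\|_2^2 .
\tag{3.4}
$$
Equivalently, $\|(I-P)A_t\|_2^2\le\tau/(\alpha\eta)$. For the same vectors $y$, (2.2) gives
$$
\|A^\top y\|_2^2=\|A_t^\top y\|_2^2+\|(A-A_t)^\top y\|_2^2\le\Big(\frac{\tau}{\alpha\eta}+\tau\Big)\|y\|_2^2 .
$$
This proves (3.1).

For $j>t$, the right side of (3.2) is nonpositive by (2.2). The same is true if $j>\operatorname{rank}A$. In the remaining case, let $x$ be a unit vector in the span of the first $j$ right singular vectors of $A$. Then $Ax=A_tx$, and (3.4) gives
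$$
\|\widetilde Ax\|_2^2=\|Ax\|_2^2-\|(I-P)A_tx\|_2^2\ge\sigma_j(A)^2-\frac\tau{\alpha\eta}.
$$
The Courant–Fischer theorem proves (3.2).

Finally, the columns of $A-\widetilde A$ are orthogonal to $\operatorname{range}(P)$, while those of $\widetilde A-\widetilde A_r$ lie in it. Therefore
$$
\|A-\widetilde A_r\|_F^2=\|A-\widetilde A\|_F^2+\|\widetilde A-\widetilde A_r\|_F^2=\|A\|_F^2-\sum_{j\le r}\sigma_j(\widetilde A)^2 .
$$
Summing (3.2) proves (3.3). For $r<s$, the inequality $\tau\le\|A-A_r\|_F^2/(s-r)$ gives (1.3) and the last assertion. $\square$

Theorem 3.1 is consistent with the counterexample in [15], which has $s=r$. The stricter requirement studied there, a factor $1+O(\varepsilon)$ with failure probability $O(\varepsilon)$, is also met at constant $\alpha$. It suffices to take $\rho=\eta=\varepsilon$ and $s\ge r+r/(\alpha\varepsilon^2)$.

For positive semidefinite matrices, the same accuracy requires only one pass over the data. We write $\|\cdot\|_*$ for the nuclear norm.

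**Corollary 3.2.** *Let $K\succeq0$, let $\Omega$ be an $(s,\alpha,\rho)$-OSI, and let $\widehat K=K\Omega(\Omega^\top K\Omega)^+\Omega^\top K$ be the Nyström approximation. With probability at least $1-\rho-\eta$, every $r<s$ satisfies*
$$
\|K-\widehat K\|_2\le\Big(1+\frac1{\alpha\eta}\Big)\frac{\|K-K_r\|_*}{s-r},
\qquad
\|K-\widehat K_r\|_*\le\Big(1+\frac r{\alpha\eta(s-r)}\Big)\|K-K_r\|_* .
$$

*Proof.* Apply Theorem 3.1 to $A=K^{1/2}$, for which $\widehat K=APA=\widetilde A^\top\widetilde A$ and $\|K-K_r\|_*=\|A-A_r\|_F^2$. We have $\|K-\widehat K\|_2=\|A-\widetilde A\|_2^2$. Since $K\succeq\widehat K\succeq\widehat K_r$, we also have
$$
\|K-\widehat K_r\|_*=\|A\|_F^2-\sum_{j\le r}\sigma_j(\widetilde A)^2=\|A-\widetilde A_r\|_F^2 .\qquad\square
$$

### 3.2. The bounds are sharp

The factor $1/(\alpha\eta)$ came from Markov's inequality, but it is unavoidable. The following sketch occasionally mixes into the leading space nearly as much of the tail as injectivity allows.

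**Theorem 3.3.** *Fix $r\ge1$, $\alpha,\rho,\eta\in(0,1)$, and $0<c<(1-\alpha)^2$. For every sufficiently large $s$, there are a matrix $A$ with $\tau_s(A)>0$ and an $(s,\alpha,\rho)$-OSI with $k=O(s)$ columns such that, with probability at least $\eta$,*
$$
\|A-\widetilde A\|_F^2\ge\Big(1+\frac{c\,r}{\alpha\eta(s-r)}\Big)\|A-A_r\|_F^2,
\qquad
\|A-\widetilde A\|_2^2\ge\frac{c}{\alpha\eta}\,\tau_s(A).
$$

*Proof.* Choose $\beta\in(\alpha,1)$ with $(\alpha/\beta)^2(1-\beta)^2>c$, and an integer $J\ge2$ with $(1-J^{-1/2})^2>\alpha/\beta$. Set
$$
\gamma=\frac{1-\beta}\eta,\qquad
\theta=\frac{\gamma^2}{\beta^2s/\alpha+\gamma r},\qquad
\ell=Js,\qquad k=r+\ell .
$$
Note that $r\theta<\gamma$. For a large $N$, let $[Z\ \ G]\in\mathbb R^{N\times(r+\ell)}$ be $\sqrt N$ times a uniformly random matrix with orthonormal columns, where $Z$ has $r$ columns. Let $\xi$ be an independent Bernoulli$(\eta)$ variable, put $a=\beta+\gamma\xi$, and define
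$$
A=\begin{bmatrix}NI_r&0\\0&I_N\end{bmatrix},
\qquad
\Omega=\begin{bmatrix}\sqrt a\,I_r&0\\[1mm] \sqrt{\theta\xi}\,Z&\sqrt{(a-r\theta\xi)/\ell}\;G\end{bmatrix}.
$$
Isotropy follows from $\mathbb E a=1$, $\mathbb EZ=0$, $\mathbb E[ZZ^\top]=rI_N$, and $\mathbb E[GG^\top]=\ell I_N$.

For injectivity, fix an $s$-dimensional subspace of $\mathbb R^{r+N}$ and write its vectors as $x=(x_1,x_2)$. The components $x_2$ lie in the range of a fixed $U\in\mathbb R^{N\times s}$ with orthonormal columns. The law of $U^\top[Z\ \ G]$ does not depend on $U$, and it converges to that of a standard Gaussian matrix as $N\to\infty$.

The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [7, Theorem II.13]. Thus, for large $s$ and then large $N$, with probability at least $1-\rho$ all $x_2\in\operatorname{range}(U)$ satisfy
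$$
\|Z^\top x_2\|_2^2\le\frac\beta\alpha\,s\,\|x_2\|_2^2,
\qquad
\|G^\top x_2\|_2^2\ge\frac\alpha\beta\,\ell\,\|x_2\|_2^2 .
$$
On this event,
$$
\frac\beta\alpha\|\Omega^\top x\|_2^2\ge\big\|\sqrt a\,x_1+\sqrt{\theta\xi}\,Z^\top x_2\big\|_2^2+(a-r\theta\xi)\|x_2\|_2^2 .
\tag{3.5}
$$
If $\xi=0$, the right side is $\beta\|x\|_2^2$. If $\xi=1$, then $a=\beta+\gamma$, and Young's inequality gives $\|u+w\|_2^2\ge(\beta/a)\|u\|_2^2-(\beta/\gamma)\|w\|_2^2$ for all vectors $u,w$. The right side of (3.5) is then at least
$$
\beta\|x_1\|_2^2+\Big(\beta+\gamma-r\theta-\frac{\beta^2s\theta}{\alpha\gamma}\Big)\|x_2\|_2^2=\beta\|x\|_2^2 .
$$
Hence $\Omega$ is an $(s,\alpha,\rho)$-OSI.

Now suppose that $\xi=1$, and put $h=\theta/(\beta+\gamma)<1$. For $i\le r$, the vector $y_i=(\sqrt h\,e_i,-Ze_i)$ is orthogonal to $\operatorname{range}(A\Omega)$, because $Z^\top Z=NI_r$ and $Z^\top G=0$. Consequently,
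$$
\|(I-P)Ae_i\|_2^2\ge\frac{(y_i^\top Ae_i)^2}{\|y_i\|_2^2}=\frac{N^2h}{N+h}\ge Nh-1 .
$$
The last $N$ columns of $A$ are orthonormal and $\operatorname{rank}P\le k$, so they contribute at least $N-k$ to $\|(I-P)A\|_F^2$. Since $\|A-A_r\|_F^2=N$ and $0<\tau_s(A)\le N/(s-r)$, we obtain
$$
\frac{\|A-\widetilde A\|_F^2}{\|A-A_r\|_F^2}\ge1+rh-\frac{k+r}N,
\qquad
\frac{\|A-\widetilde A\|_2^2}{\tau_s(A)}\ge(s-r)\Big(h-\frac1N\Big).
$$
Finally,
$$
\lim_{s\to\infty}(s-r)h=\frac{\alpha(1-\beta)^2}{\beta^2\eta\,(1-\beta+\beta\eta)}\ge\frac{\alpha(1-\beta)^2}{\beta^2\eta}>\frac c{\alpha\eta}.
$$
Taking $s$ large and then $N$ large completes the proof. $\square$

For $\alpha\le1/2$ and small $\rho$, the dependence of (1.3) and (1.4) on $r$, $s$, $\alpha$, and $\eta$ is therefore optimal as $s\to\infty$. As $\alpha\to0$, even the leading constant is optimal.

### 3.3. A second OSI gives relative error in one pass

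For a general matrix, the generalized Nyström method [3, 12] uses two independent sketches and returns
$$
\widehat A=A\Omega\,(\Psi^\top A\Omega)^+\,\Psi^\top A .
$$
This replaces the exact projection by a sketched least-squares solve, which can lose a constant factor. We show that the resulting error is still small in the spectral norm, so truncation removes the loss.

**Theorem 3.4.** *Let $\Omega\in\mathbb R^{d\times k}$ be an $(s,\alpha,\rho)$-OSI, and let $\Psi\in\mathbb R^{n\times\ell}$ be an independent $(k+s,\alpha,\rho)$-OSI. For every $A\in\mathbb R^{n\times d}$ and $\eta\in(0,1)$, with probability at least $1-3\rho-4\eta$,*
$$
\|A-\widehat A\|_2^2\le\frac{8\,\tau_s(A)}{(\alpha\eta)^2}
$$
*and, for all $r<s$,*
$$
\|A-\widehat A_r\|_F\le\Big(1+\frac8{\alpha\eta}\sqrt{\frac r{s-r}}\Big)\|A-A_r\|_F .
$$

*Proof.* Let $R=A-\widetilde A$, and keep $t$ and $\tau$ from Section 2. We intersect four events.

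First, by Theorem 3.1, except with probability $\rho+\eta$,
$$
\|R\|_2^2\le\frac{2\tau}{\alpha\eta},
\qquad
\|R\|_F^2\le\|A-\widetilde A_t\|_F^2\le(s-t)\tau+\frac{t\tau}{\alpha\eta}\le\frac{s\tau}{\alpha\eta}.
$$

Second, $\tau_s(\Psi^\top A)\le\|\Psi^\top(A-A_t)\|_F^2/(s-t)$, and the right side has mean $\tau$. Thus $\tau_s(\Psi^\top A)\le\tau/\eta$ except with probability $\eta$.

Third, $\Psi^\top\widehat A$ is the orthogonal projection of $\Psi^\top A$ onto $\operatorname{range}(\Psi^\top A\Omega)$. Conditionally on $\Psi$, Theorem 3.1 shows that, except with probability $\rho+\eta$,
$$
\|\Psi^\top(A-\widehat A)\|_2^2\le\frac{2\,\tau_s(\Psi^\top A)}{\alpha\eta}.
$$

Fourth, conditionally on $\Omega$, inequality (2.1) holds for the sketch $\Psi$ with $V=\operatorname{range}(A\Omega)$, $T=R$, and $m=s$, except with probability $\rho+\eta$.

Suppose that all four events occur. For a unit vector $x$, write $(A-\widehat A)x=v+Rx$, where $v=(\widetilde A-\widehat A)x\in V$. Then
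$$
\sqrt\alpha\,\|v\|_2\le\|\Psi^\top(A-\widehat A)x\|_2+\frac{\|R\|_F}{\sqrt{\eta s}}\le\frac{\sqrt2+1}{\eta}\sqrt{\frac\tau\alpha}.
$$
Since $v\perp Rx$ and $(\sqrt2+1)^2+2<8$, the spectral bound follows.

The truncation step is standard. Expanding $\|\widehat A-\widehat A_r\|_F^2\le\|\widehat A-A_r\|_F^2$ and using $\operatorname{rank}(\widehat A_r-A_r)\le2r$ gives
$$
\begin{aligned}
\|A-\widehat A_r\|_F^2-\|A-A_r\|_F^2
&\le2\langle\widehat A-A,\ \widehat A_r-A_r\rangle\\
&\le2\sqrt{2r}\,\|A-\widehat A\|_2\,\big(\|A-\widehat A_r\|_F+\|A-A_r\|_F\big).
\end{aligned}
$$
Hence $\|A-\widehat A_r\|_F\le\|A-A_r\|_F+8\sqrt{r\tau}/(\alpha\eta)$, and (1.2) finishes the proof. $\square$

Thus $s=O(r/\varepsilon^2)$ suffices for a single-pass $(1+\varepsilon)$-approximation at constant $\alpha$ and $\eta$. We do not claim that this power of $\varepsilon$ is optimal.

## 4. Spectral-Norm Accuracy Implies OSI

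We now ask whether a weaker hypothesis could give (1.4). The randomized SVD depends on $\Omega$ only through its range, whereas the OSI property depends on the chosen basis. A converse must therefore allow a change of basis. With this allowance, no assumption on the distribution is needed.

**Theorem 4.1.** *Let $\Omega\in\mathbb R^{d\times k}$ be any random matrix, with $k\le d$, and let $1\le r<s\le d$. Suppose that every matrix $A$ with $d$ columns satisfies*
$$
\mathbb P\big\{\|A-\widetilde A\|_2^2\le C\,\tau_s(A)\big\}\ge1-\delta .
\tag{4.1}
$$
*For every $\kappa\in(0,1-\delta)$, one can construct from $\Omega$ and independent randomness an $(r,\alpha_0,\delta+\kappa)$-OSI $\Omega'\in\mathbb R^{d\times k}$ such that*
$$
\alpha_0=\Big(1+\sqrt{\frac{Ck}{s-r}}\Big)^{-2},
\qquad
\mathbb P\{\operatorname{range}(\Omega')=\operatorname{range}(\Omega)\}\ge1-\kappa .
$$

*Proof.* We construct a family of injective bases for $\operatorname{range}(\Omega)$ and then mix them to obtain isotropy.

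Let $\mathcal H$ be the set of symmetric $d\times d$ matrices with $0\prec H\preceq I$ and $\operatorname{tr}H\le k$. For $H\in\mathcal H$, put
$$
\Omega_H=\Omega\big((\Omega^\top H\Omega)^+\big)^{1/2},\qquad S_H=\Omega_H\Omega_H^\top .
$$
Since $\Omega^\top H\Omega$ and $\Omega$ have the same kernel, $\operatorname{range}(\Omega_H)=\operatorname{range}(\Omega)$. Moreover, $S_H=H^{-1/2}\Pi H^{-1/2}$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}(H^{1/2}\Omega)$. In particular,
$$
S_H\preceq H^{-1},\qquad\operatorname{tr}(HS_H)\le k .
\tag{4.2}
$$

*Each $\Omega_H$ is injective.* Fix $H\in\mathcal H$ and $U\in\mathbb R^{d\times r}$ with orthonormal columns. For $L>0$, consider
$$
A=\begin{bmatrix}LU^\top\\H^{1/2}\end{bmatrix}.
$$
The upper block has rank $r$, so $\|A-A_r\|_F^2\le\operatorname{tr}H\le k$. Put $\mu=\sqrt{Ck/(s-r)}$. By (4.1), $\|A-\widetilde A\|_2\le\mu$ with probability at least $1-\delta$.

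On this event, take any unit vector $x\in\mathbb R^r$ and set
$$
z=\Pi H^{-1/2}Ux,\qquad y=(x/L,\,-z).
$$
Then $\|z\|_2=\|\Omega_H^\top Ux\|_2$ and $\Omega^\top H^{1/2}z=\Omega^\top Ux$. The second identity says that $\Omega^\top A^\top y=0$, so $A^\top y=(A-\widetilde A)^\top y$. Using $H\preceq I$, we obtain
$$
1-\|z\|_2\le\|Ux-H^{1/2}z\|_2=\|A^\top y\|_2\le\mu\big(L^{-1}+\|z\|_2\big).
$$
Thus $\|\Omega_H^\top Ux\|_2\ge(1-\mu/L)/(1+\mu)$ for all unit vectors $x$. The matrix $\Omega_H$ does not depend on $L$. Letting $L\to\infty$ gives
$$
\mathbb P\{U^\top S_HU\succeq\alpha_0I_r\}\ge1-\delta .
\tag{4.3}
$$

*A mixture has nearly the required second moment.* Let $M_H=\mathbb E S_H$, which is finite by (4.2). Suppose that $\Sigma\succ0$ has trace $1$ and eigenvalues $\lambda_i$. Since $k\le d$, continuity gives a $\theta>0$ with $\sum_i\min\{\lambda_i/\theta,1\}=k$. Let $H\in\mathcal H$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min\{\lambda_i/\theta,1\}$.

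The matrix $\Sigma_+=\Sigma-\theta H$ is positive semidefinite, and $H$ acts as the identity on its range. By (4.2),
$$
\operatorname{tr}(\Sigma M_H)\le\theta k+\operatorname{tr}(\Sigma_+H^{-1})=\theta\operatorname{tr}H+\operatorname{tr}\Sigma_+=1 .
\tag{4.4}
$$

We claim that the convex hull of $\{M_H:H\in\mathcal H\}$ meets the open convex set of symmetric matrices
$$
\mathcal O=\{M:\ M\prec(1-\kappa)^{-1}I\}.
$$
If not, the separation theorem gives a symmetric $\Sigma_0\ne0$ with $\operatorname{tr}(\Sigma_0M_H)\ge\operatorname{tr}(\Sigma_0M)$ for all $H\in\mathcal H$ and $M\in\mathcal O$. Subtracting a positive semidefinite matrix preserves $\mathcal O$, so $\Sigma_0\succeq0$. After normalizing $\operatorname{tr}\Sigma_0=1$, we have $\operatorname{tr}(\Sigma_0M_H)\ge(1-\kappa)^{-1}$ for every $H$.

The matrix $\Sigma=(1-\kappa/2)\Sigma_0+\kappa I/(2d)$ is then positive definite, has trace $1$, and satisfies $\operatorname{tr}(\Sigma M_H)>1$ for every $H$. This contradicts (4.4) and proves the claim. Hence there is a finitely supported random $H\in\mathcal H$, independent of $\Omega$, for which $M=\mathbb E S_H$ satisfies $(1-\kappa)M\prec I$.

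*Exact isotropy.* Let $g$ be an independent centered Gaussian vector with covariance $\kappa^{-1}(I-(1-\kappa)M)$. Using an independent coin, define
$$
\Omega'=\begin{cases}\Omega_H,&\text{with probability }1-\kappa,\\ [\,g\ \ 0\ \cdots\ 0\,],&\text{with probability }\kappa .\end{cases}
$$
Then $\mathbb E[\Omega'\Omega'^\top]=I$. In the first case $\Omega'$ has the same range as $\Omega$. Applying (4.3) conditionally on $H$ shows that injectivity fails with probability at most $\delta+\kappa$. $\square$

If $k\le Js$ and $r=\lfloor s/2\rfloor$, then $\alpha_0\ge(1+\sqrt{2CJ})^{-2}$. So Theorems 3.1 and 4.1 characterize the sketches with $O(s)$ columns that satisfy the Gaussian spectral-norm bound on all matrices. Up to constants, a change of basis, and an event of arbitrarily small probability, they are the OSIs with constant injectivity and subspace dimension of order $s$.

## 5. Spectral-norm accuracy of sparse sketches

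Theorem 3.1 applies without further work to the real OSI constructions in [2, 3, 4, 5]. We give the consequence for sparse sketches, where the gap between OSI and OSE is known.

A SparseStack has $k=\zeta b$ columns, divided into $\zeta$ blocks of size $b$. Each row has one entry $\pm\zeta^{-1/2}$ in each block, with all positions and signs independent and uniform. Forming $A\Omega$ costs $O(\zeta\operatorname{nnz}(A))$ operations. We use two results of Beretta, Bombari, Glasgow, Meyer, Shin, and Woodruff [2]:

* There is a universal $\alpha_*>0$ such that, for each $s\ge2$, some $\zeta=O(\sqrt{\log s})$ and $k=O(s)$ make the SparseStack an $(s,\alpha_*,1/20)$-OSI in every dimension $d\ge s$ [2, Theorem 1.1].
* Fix $\alpha\in(0,1)$ and $J\ge1$. For large $r$ and sufficiently large ambient dimension, a SparseStack with $k\le Jr$ that is an $(r,\alpha,1/20)$-OSI has $\zeta\ge c\sqrt{\log r/\log\log r}$, where $c=c(\alpha,J)>0$ [2, Theorem 1.3 and the discussion preceding it].

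Call the parameters $(\zeta,k)$ *$(s,C)$-accurate* if the SparseStack satisfies (4.1) with $\delta=1/20$ in every dimension $d\ge s$.

**Corollary 5.1.** *There is a universal $C$ such that, for every $s\ge2$, some $\zeta=O(\sqrt{\log s})$ and $k=O(s)$ are $(s,C)$-accurate. Conversely, for fixed $C,J\ge1$ and large $s$, all $(s,C)$-accurate parameters with $k\le Js$ satisfy*
$$
\zeta\ge c\sqrt{\log s/\log\log s},\qquad c=c(C,J)>0 .
$$

*Proof.* Concatenate two independent copies of the sketch in the first cited result and divide by $\sqrt2$. The result is a SparseStack and an $(s,\alpha_*/2,1/400)$-OSI. Theorem 3.1 with $\eta=1/25$ proves the first assertion.

For the converse, let $r=\lfloor s/2\rfloor$. Fix any $d_0\ge r$ and any $U\in\mathbb R^{d_0\times r}$ with orthonormal columns. In dimension $d_0+N$, take
$$
A=\begin{bmatrix}NU^\top&0\\0&I_N\end{bmatrix},\qquad
\Omega=\begin{bmatrix}\Omega_1\\\Omega_2\end{bmatrix},
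$$
where $\Omega_1$ has $d_0$ rows. Then $\tau_s(A)\le N/(s-r)\le2N/s$. The rows of $\Omega_2$ are independent with second moment $I_k/k$. By the law of large numbers, $\Omega_2^\top\Omega_2\succeq \frac N{2k}I_k$ with probability tending to $1$ as $N\to\infty$.

Suppose that this event and the event in (4.1) both occur. For a unit vector $x\in\mathbb R^r$, set
$$
z=\Omega_2(\Omega_2^\top\Omega_2)^{-1}\Omega_1^\top Ux,\qquad y=(x/N,\,-z).
$$
Then $A^\top y=(Ux,-z)$ and $\Omega^\top A^\top y=0$. It follows that
$$
1\le\|A^\top y\|_2^2\le\frac{2CN}s\Big(\frac1{N^2}+\frac{2k}N\|\Omega_1^\top Ux\|_2^2\Big)\le\frac{2C}{sN}+4CJ\,\|\Omega_1^\top Ux\|_2^2 .
$$
The law of $\Omega_1$ does not depend on $N$. Letting $N\to\infty$ shows that the SparseStack $\Omega_1$ is an $(r,1/(5CJ),1/20)$-OSI. Since $k\le3Jr$ and $d_0$ is arbitrary, the second cited result applies. $\square$

At sparsity $O(\sqrt{\log s})$ and $k=O(s)$, a SparseStack is not a constant-distortion OSE [2]. Corollary 5.1 therefore gives the Gaussian spectral-norm bound for a sketch to which the two-sided theory does not apply.

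## 6. Conclusion

Injectivity on low-dimensional subspaces, together with isotropy, already controls how a sketch mixes the leading singular space with a tail of any dimension. As a result, every OSI with constant injectivity gives a relative-error randomized SVD at subspace dimension $O(r/\varepsilon)$ and attains the Gaussian spectral-norm bound. For sketches with $O(s)$ columns, that bound in turn implies OSI after a change of basis, outside an event of arbitrarily small probability. The negative conclusion of Townsend and Wang persists for sketch-and-solve regression at every subspace dimension, but for low-rank approximation it disappears with oversampling.
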